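# The Frobenius problem with variable matrix entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the entries of an $m\times n$ matrix ($m<n$ fixed) be adjustable within intervals of width proportional to $\varepsilon$, with an adjustable entry in every row, and let the nominal system define a polytope with a positive point. We ask how far the right-hand side must be scaled up before a nonnegative integer solution always exists. For a random matrix with a density, this threshold has order $\varepsilon^{-m/n}$ as $\varepsilon\to0$, and we find its limit law. If bounded deviations of the right-hand side must also be met, a lower bound of this order holds for every such matrix, with a constant that is sharp for almost all. For random data of finite precision we obtain a family of limit laws joining the first one to the law for fixed entries, which for one row is Marklof's law of Frobenius numbers. With equal relative tolerances and $n\ge m+2$, the intermediate laws have infinitely many atoms.

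**Keywords:** integer linear programming, variable data, Frobenius number, covering radius, random lattice.

## 1. INTRODUCTION

In some integer programming models the decision maker is free to adjust the constraint coefficients a little. Serafini [15] gives the example of a diet in which dishes come in whole numbers while the quantities in each recipe have some slack. He proves that, for nonnegative variables, this freedom is described exactly by linear inequalities.

The slack also changes the role of integrality. With fixed recipes, whole dishes can match only countably many demands. With adjustable recipes they can match every sufficiently large multiple of a given demand. In this paper we ask how large the multiple must be. If the tolerance is $\varepsilon$, rounding a continuous solution works from about $1/\varepsilon$ portions on. We show that with $m$ constraints and $n$ dishes the typical answer is the much smaller $\varepsilon^{-m/n}$, and we determine the distribution of the constant factor. Only feasibility is considered, and the dimensions are fixed.

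For one row of fixed integer coefficients this is the Frobenius problem. Kannan [6] expressed the Frobenius number through a covering radius, Aliev and Gruber [1] found its optimal lower bound, and Marklof [9] found its limit distribution. Tails and moments are treated in [17], and bounds for several fixed rows in [2]. The integers generated by a single real interval are studied in [13], and gaps between the values of a real linear form are related to the space of lattices in [4]. We follow the strategy of [6] and [9], namely a covering radius formula followed by equidistribution of lattices. We are not aware of earlier results on the threshold for adjustable matrices. Our last theorem extends Marklof's law both to positive tolerances and to several rows.

Section 2 defines the thresholds and reduces them to covering radii. Section 3 gives the sharp bound for an individual matrix and Section 4 the limit law. Section 5 works out the knapsack case. Section 6 deals with data of finite precision.

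## 2. PROBLEM STATEMENT

Let $1\le m<n$ and $d:=n-m$. We are given a nominal $m\times n$ matrix $A$, a matrix $D\ge0$ of the same size and a tolerance $\varepsilon\ge0$. Inequalities and $|\cdot|$ apply to each entry, and $\|\cdot\|$ is the maximum norm. A demand $b\in\mathbb R^m$ is *reachable* if
$$\tilde Ax=b,\qquad |\tilde A-A|\le\varepsilon D,\qquad x\in\mathbb Z^n_+$$
has a solution $(\tilde A,x)$. The case $D=A$ is that of equal relative tolerances. By [15, Theorem 1] (see also [10]), $b$ is reachable if and only if there is an integer point in
$$X_\varepsilon(b):=\{x\ge0:\ |Ax-b|\le\varepsilon Dx\}.$$

Fix a reference demand $\beta$ and put $X_\varepsilon:=X_\varepsilon(\beta)$, so that $X_\varepsilon(t\beta)=tX_\varepsilon$ for $t>0$. Write $A=(B,N)$ with $B$ square, and $x=(x_B,x_N)$. We always assume that the data $(A,D,\beta)$ are *admissible*: $B$ is nonsingular, $D$ has no zero row, and $X_0$ is bounded and contains a point $x^0>0$.

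With the convention $\sup\emptyset=0$, define
$$\begin{aligned}
g(\varepsilon)&:=\sup\{t>0:\ t\beta\text{ is not reachable}\},\\
G(\varepsilon)&:=\sup\{t>0:\ t\beta+Ay\text{ is not reachable for some }y\in[0,1]^n\}.
\end{aligned}$$
Thus $G$ lets the demand deviate by up to one portion of each dish. Clearly $g\le G$, with equality if $m=1$ and $A,\beta>0$.

For rational $A$ we define $F(\varepsilon)$ in the same way as $G(\varepsilon)$, but counting only demands in the lattice $A\mathbb Z^n$. If $A$ is a row of coprime integers greater than 1 and $\beta=1$, then $F(0)$ is the Frobenius number.

For a convex set $C$ meeting a subspace $E$, and a point set $Y$, let
$$\mu_E(C,Y):=\inf\{t>0:\ v+tC\text{ meets }Y\text{ for all }v\in E\}.$$
The condition in braces is monotone in $t$. When $E$ is the whole space we write $\mu(C,Y)$, which is the usual covering radius.

**Theorem 1:** *Let $\kappa:=1/\min_jx^0_j$. Then*
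$$\mu(X_\varepsilon,\mathbb Z^n)-\kappa\ \le\ G(\varepsilon)\ \le\ \mu(X_\varepsilon,\mathbb Z^n).$$
*For rational $A$ the same bounds hold for $F(\varepsilon)$, with $\mu_{\ker A}(X_\varepsilon-x^0,\mathbb Z^n)$ in place of $\mu(X_\varepsilon,\mathbb Z^n)$.*

**Proof:** We have $X_\varepsilon(b)+z\subset X_\varepsilon(b+Az)$ for every $z\ge0$. Let $y\in[0,1]^n$, $v:=tx^0+y$ and $b:=Av=t\beta+Ay$. Apply the inclusion to $t\beta$ with $z=y$, and to $b$ with $z=\kappa x^0-y$. This gives
$$v+t(X_\varepsilon-x^0)\ \subset\ X_\varepsilon(b)\ \subset\ v+(t+\kappa)(X_\varepsilon-x^0).$$
As $y$ varies, $v$ runs through all classes modulo $\mathbb Z^n$. So all these demands are reachable if $t$ exceeds the covering radius, and one of them is not if $t+\kappa$ is below it. For $F$ it suffices to add that $b\in A\mathbb Z^n$ exactly when $v\in\ker A+\mathbb Z^n$. ■

## 3. THE THRESHOLD FOR A GIVEN MATRIX

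As $\varepsilon\to0$ the set $X_\varepsilon$ becomes thin in $m$ directions. To magnify them, put $H:=B^{-1}N$ and
$$x_\varepsilon(w,u):=(B^{-1}\beta-Hu+\varepsilon w,\ u),\qquad w\in\mathbb R^m,\ u\in\mathbb R^d.$$
Since $Ax_\varepsilon(w,u)=\beta+\varepsilon Bw$, the set $X_\varepsilon$ is the image under $x_\varepsilon$ of
$$K_\varepsilon:=\{(w,u):\ x_\varepsilon(w,u)\ge0,\ \ |Bw|\le Dx_\varepsilon(w,u)\}.$$
Our results are expressed through $K:=K_0$. Let $o:=(0,x^0_N)$, and let $\mathcal L$ be the space of lattices of determinant 1 in $\mathbb R^n$.

**Lemma 1:** *$K$ is a polytope with $o$ in its interior. For small $\varepsilon$, locally uniformly in the data,*
$$(1-O(\varepsilon))(K-o)\subset K_\varepsilon-o\subset(1+O(\varepsilon))(K-o).$$
*Moreover $\mu(K,\Lambda)$ is jointly continuous in the data and in $\Lambda\in\mathcal L$.*

**Proof:** If $(w,u)\in K$ then $x_0(w,u)\in X_0$, so $u$ and $w$ are bounded. Since $x^0>0$ and $Dx^0>0$, all inequalities defining $K_\varepsilon$ are strict at $o$. With the origin moved to $o$ they read $\max_i\ell_i^\varepsilon(z)\le1$, for linear forms $\ell^\varepsilon_i=\ell^0_i+\varepsilon\ell'_i$.

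Boundedness of $K$ gives $\max_i\ell_i^0(z)\ge c\|z\|$ with $c>0$. Hence a change of $O(\delta)$ in the forms changes their maximum by a factor $1+O(\delta)$. This proves the inclusions. It also shows that for nearby data $K-o$ changes only within factors close to 1. The same holds when $K$ is replaced by $h^{-1}K$ with $h$ close to the identity, and $\mu(K,h\Lambda)=\mu(h^{-1}K,\Lambda)$. ■

For $\varepsilon>0$ consider the map $\Phi(x):=\varepsilon^{m/n}\big((x_B+Hx_N)/\varepsilon,\ x_N\big)$, which has determinant 1. Put $\Lambda_\varepsilon(H):=\Phi(\mathbb Z^n)$ and $e:=(B^{-1}\beta,0)$. Admissibility implies $e\ne0$. We have
$$\Phi(tX_\varepsilon)=\tau K_\varepsilon+\frac{\tau}{\varepsilon}\,e,\qquad \tau:=\varepsilon^{m/n}t.\tag{1}$$
Therefore Theorem 1 and Lemma 1 give, locally uniformly in the data,
$$\varepsilon^{m/n}G(\varepsilon)=(1+O(\varepsilon))\,\mu(K,\Lambda_\varepsilon(H))+O(\varepsilon^{m/n}).\tag{2}$$

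Let $L$ be a random element of $\mathcal L$ with the $SL_n(\mathbb R)$-invariant distribution. This distribution has full support and is preserved by all linear maps of determinant $\pm1$. We use two known results.

The first is the equidistribution of expanding horospheres [8]. For every integrable $\psi$ on $\mathbb R^{m\times d}$ and every bounded continuous $f$ on $\mathcal L$,
$$\lim_{\varepsilon\to0}\int\psi(H)\,f(\Lambda_\varepsilon(H))\,dH=\mathbb Ef(L)\int\psi(H)\,dH.\tag{3}$$
(This form follows by approximation from the one for compactly supported functions.)

The second is the flatness theorem (see [7]). For a convex body in $\mathbb R^n$, the product of its covering radius and its lattice width lies between 1 and a constant depending only on $n$.

Let $\theta(K):=\inf_{\Lambda\in\mathcal L}\mu(K,\Lambda)^n\operatorname{vol}K\ge1$ be the lattice covering density of $K$.

**Theorem 2:** *For all admissible data,*
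$$\liminf_{\varepsilon\to0}\ \varepsilon^{m/n}G(\varepsilon)\ \ge\ \gamma:=\big(\theta(K)/\operatorname{vol}K\big)^{1/n}.$$
*If $H$ lies outside a set of measure zero, every number in $[\gamma,\infty)$ is a limit point of $\varepsilon^{m/n}G(\varepsilon)$. In all cases $G(\varepsilon)=O(1/\varepsilon)$, and this is the exact order if the row space of $A$ contains a nonzero integer vector.*

**Proof:** The lower bound follows from (2).

Let $U\subset\mathcal L$ be open and nonempty, and let $\varepsilon_0>0$. The matrices $H$ with $\Lambda_\varepsilon(H)\notin U$ for all $\varepsilon<\varepsilon_0$ form a null set. Otherwise (3) would fail for $\psi$ supported on this set and $f$ supported in $U$. Using countably many $U$ and $\varepsilon_0$, we see that for almost every $H$ all lattices are limit points of $\Lambda_\varepsilon(H)$. The function $\mu(K,\cdot)$ is continuous and unbounded on the connected space $\mathcal L$, with infimum $\gamma$. The second claim now follows from (2).

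For integer row vectors $r,s$, the value of $rx_B+sx_N$ at $x_\varepsilon(w,u)$ is a constant plus $\varepsilon rw+(s-rH)u$. For small $\varepsilon$ the set $K_\varepsilon$ lies between two fixed balls. So the lattice width of $X_\varepsilon$ is within constant factors of
$$\omega:=\min_{(r,s)\ne0}\ \max\{\varepsilon\|r\|,\ \|s-rH\|\}.$$
By the flatness theorem there are locally uniform constants $c_1,c_2>0$ with
$$c_1/\omega\le\mu(X_\varepsilon,\mathbb Z^n)\le c_2/\omega.\tag{4}$$
For $\varepsilon\le1$ we have $\omega\ge\varepsilon$. If some nonzero $(r,s)$ belongs to the row space of $A$, then $s=rH$ and $\omega=O(\varepsilon)$. Theorem 1 completes the proof. ■

## 4. RANDOM MATRICES

Now fix $\beta$ and an open set $\mathcal A$ of matrices. Let $D=D(A)$ be continuous on $\mathcal A$, with $(A,D(A),\beta)$ admissible throughout. The symbol $\Rightarrow$ denotes convergence in distribution. The thresholds are Lebesgue measurable in $A$, since their strict superlevel sets are projections of Borel sets.

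**Theorem 3:** *Let $A$ be a random matrix with a density on $\mathcal A$, and let $L$ be independent of $A$. Then, as $\varepsilon\to0$,*
$$\big(A,\ \varepsilon^{m/n}g(\varepsilon)\big)\ \Rightarrow\ \big(A,\ \mu(K,L)\big),$$
*and the same holds for $G$. If the density is bounded and has compact support in $\mathcal A$, then*
$$\Pr\{\varepsilon^{m/n}G(\varepsilon)>R\}=O(R^{-n})$$
*uniformly for small $\varepsilon$, and for both scaled thresholds all moments of positive order less than $n$ converge.*

**Proof:** For fixed $B$ the map $N\mapsto H$ is a linear bijection, so $H$ has a density. Given a bounded continuous $\varphi$, apply (3) with $\psi$ equal to this density times $\mathbb E[\varphi(A)\mid H]$. We obtain $(A,\Lambda_\varepsilon(H))\Rightarrow(A,L)$.

Almost surely no nonzero vector of the dual lattice of $L$ is orthogonal to $e$. By Kronecker's theorem $\mathbb Re+L$ is then dense in $\mathbb R^n$. By Skorokhod's representation theorem it is therefore enough to prove the following deterministic statement. Suppose that
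$$\varepsilon_\nu\to0,\qquad A_\nu\to A,\qquad \Lambda_{\varepsilon_\nu}(H_\nu)\to\Lambda,$$
and that $\mathbb Re+\Lambda$ is dense. Then both scaled thresholds of $A_\nu$ tend to $\mu(K,\Lambda)$.

For $G$ this follows from (2) and Lemma 1. Since $g\le G$, only a lower bound on $g$ is needed.

Write $\Lambda_{\varepsilon_\nu}(H_\nu)=h_\nu\Lambda$ with $h_\nu\to I$, and apply $h_\nu^{-1}$ to (1). The demand $\sigma\varepsilon_\nu^{-m/n}\beta$ is reachable exactly when $\Lambda$ meets $\sigma K^\nu+\sigma e_\nu/\varepsilon_\nu$, where $K^\nu\to K$ in the Hausdorff metric and $e_\nu\to e$.

Let $0<\tau<\mu(K,\Lambda)$. Some translate $v+\tau K$ misses $\Lambda$, and so has distance $2\delta>0$ from it. Since $\mathbb R^n/\Lambda$ is compact, there is an $\ell$ such that every point is within $\delta$ of $[0,\ell]e+\Lambda$. Choose $s_\nu\in[0,\ell]$ such that $\tau e_\nu/\varepsilon_\nu+s_\nu e$ is within $\delta$ of $v+\Lambda$, and put $\sigma_\nu:=\tau+\varepsilon_\nu s_\nu$.

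Then $\sigma_\nu e_\nu/\varepsilon_\nu$ is within $\delta+o(1)$ of $v+\Lambda$, and $\sigma_\nu K^\nu\to\tau K$. For large $\nu$ the demand corresponding to $\sigma_\nu$ is thus unreachable, and $\varepsilon_\nu^{m/n}g\ge\tau$. This proves the limit law.

Under the additional hypothesis, $H$ has a bounded density with bounded support. Let $\varepsilon,\delta\le1$. If $\omega<\delta$, there is an integer vector $r$ with $0<\|r\|<\delta/\varepsilon$ such that $rH$ is within $\delta$ of $\mathbb Z^d$. There are at most $(3\delta/\varepsilon)^m$ candidates for $r$. For each of them the event has probability $O(\delta^d)$, because $rH$ is uniform modulo 1 when $H$ is uniform on a cube with integer vertices. Hence
$$\Pr\{\omega<\delta\}=O(\delta^n\varepsilon^{-m}),$$
which is trivially true also for $\delta>1$. Now take $\delta=c_2\varepsilon^{m/n}/R$ and use (4) and Theorem 1. This gives the tail bound, and with it uniform integrability of all positive powers below $n$. ■

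Since $\operatorname{vol}X_\varepsilon=\varepsilon^m\operatorname{vol}K_\varepsilon$, the volume of the critical polytope $X_\varepsilon(g\beta)$ converges in distribution to $\mu(K,L)^n\operatorname{vol}K$. This variable is at least 1. By [11] it is $O(n^3)$ except with probability exponentially small in $n$, whatever the shape of $K$. So, with this probability in the limit $\varepsilon\to0$, the threshold is within a factor $1+O(n^{-1}\log n)$ of the scale at which the feasible set has volume 1.

## 5. AN EXAMPLE

Consider a knapsack equation with $A=(a_1,\dots,a_n)>0$ and $\beta=1$, so that $g=G$. Let $p:=a_1\cdots a_n$ and $S_k:=\{y\in\mathbb R^k_+:\sum_j y_j\le1\}$. The map that multiplies the coordinates of $(w,u)$ by $a_1,\dots,a_n$ has determinant $p$.

If $D=A$, this map carries $K$ onto the prism $W:=[-1,1]\times S_{n-1}$. For random coefficients with any density, Theorem 3 and the invariance of $L$ give
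$$(\varepsilon/p)^{1/n}\,g(\varepsilon)\ \Rightarrow\ \mu(W,L).$$
If only one coefficient is adjustable, say $D=(a_1,0,\dots,0)$, the image of $K$ is a simplex of volume $2/n!$, and
$$(2\varepsilon/p)^{1/n}\,g(\varepsilon)\ \Rightarrow\ \mu(S_n,L).$$
This is the law found in [9] for the normalized Frobenius number of $n+1$ integers. In distribution, one adjustable coefficient is worth exactly one additional coin.

For $D=A$, Theorem 2 becomes
$$\liminf_{\varepsilon\to0}\ \frac{\varepsilon\,g(\varepsilon)^n}{a_1\cdots a_n}\ \ge\ \frac{(n-1)!}{2}\,\theta(W),\tag{5}$$
with equality for almost all coefficients. For $n=2$ the prism is a rectangle and the constant is $1/2$.

For $n=3$ the constant is $3/2$. Indeed, the least density of a covering of the plane by translates of a triangle is $3/2$ [5], and a lattice attains it [3]. Stacking copies of that covering gives $\theta(W)\le3/2$. Conversely, translates of a triangle that cover a square have at least $3/2$ times its area, since they can be repeated periodically. Applying this to every horizontal section of a large cube covered by prisms gives $\theta(W)\ge3/2$.

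For a numerical instance take $A=D=(1,\sqrt2)$ and $\varepsilon=0.01$. There are unreachable demands between consecutive values $s<s'$ of $Ax$, $x\in\mathbb Z^2_+$, exactly when $s'-s>\varepsilon(s+s')$. The values in $[8,9]$ are approximately
$$8,\quad 8.071,\quad 8.243,\quad 8.414,\quad 8.485,\quad 8.657,\quad 8.828,\quad 9.$$
Their largest gap is $3-2\sqrt2$, and later gaps are no larger. The last gap containing unreachable demands lies between $6\sqrt2$ and $3+4\sqrt2$. Hence $g=0.99\,(3+4\sqrt2)\approx8.57$, while the asymptotic bound (5) corresponds to $8.41$. For the nearby rational row $A=D=(1,3/2)$ the same test gives $g=24.75$.

## 6. DATA OF FINITE PRECISION

Suppose now that both the nominal entries and the demands are multiples of $1/T$. Call an integer $m\times n$ matrix $P$ *primitive* if $P\mathbb Z^n=\mathbb Z^m$. Let $\Omega\subset\mathcal A$ be compact, with positive volume and boundary of measure zero. We choose $A$ uniformly among the matrices in $\Omega$ for which $TA$ is primitive. The relevant threshold is then $F$, and we shall see that the critical tolerance has order $T^{-n/d}$.

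Let $\mathcal M\subset\mathcal L$ consist of the lattices whose projection on the first $m$ coordinates is $\mathbb Z^m$. They have the form
$$M=\{(q,\ z+\Xi q):\ q\in\mathbb Z^m,\ z\in\Gamma\},$$
where $\Gamma\subset\mathbb R^d$ is a lattice of determinant 1 and $\Xi$ is a $d\times m$ matrix. A *random* $M$ is obtained by taking $\Gamma$ with the invariant distribution and the columns of $\Xi$ independent and uniform modulo $\Gamma$. Its law has full support in $\mathcal M$. It is preserved by all linear maps of determinant $\pm1$ that leave the first $m$ coordinates unchanged.

To a primitive $P=(P_1,P_2)$ with $P_1$ square and nonsingular we associate
$$M(P):=\{(Px,\ |\det P_1|^{-1/d}x_N):\ x\in\mathbb Z^n\}\in\mathcal M.$$
For $m=1$ the next lemma is due to Marklof [9], whose argument we adapt. Related results on sublattices are in [14].

**Lemma 2:** *As $T\to\infty$, the pair $(A,M(TA))$ converges in distribution to a uniform element of $\Omega$ together with an independent random $M$.*

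**Proof:** Consider the pairs $(\Lambda,V)$ with $\Lambda\in\mathcal L$, $V\in\mathbb R^{m\times n}$ and $V\Lambda=\mathbb Z^m$. The group $SL_n(\mathbb R)$ acts transitively on them by $h(\Lambda,V)=(h\Lambda,Vh^{-1})$.

We compare two invariant measures on this space. The first takes $\Lambda=L$ and counts all possible $V$. The second takes $V$ with Lebesgue measure and puts $\Lambda=\hat V^{-1}M$, where $M$ is random and $\hat V$ is any matrix of determinant $\pm1$ whose first $m$ rows are $V$. The choice of $\hat V$ does not affect the law of $\Lambda$.

By transitivity the first measure is a constant $c$ times the second. The mean value formula for primitive systems [16], [12], applied to the dual lattice, states that for integrable $k$
$$\mathbb E\sum_{V:\,VL=\mathbb Z^m}k(V)=c\int k(V)\,dV,\qquad c=\frac1{\zeta(d+1)\cdots\zeta(n)}.$$
This identifies the constant.

For $V=(V_1,V_2)$ with $V_1$ nonsingular, choose $\hat Vz:=(Vz,|\det V_1|^{-1/d}z_N)$. Take continuous compactly supported functions $\chi$ on $GL_m(\mathbb R)$, $\varphi$ on $\mathcal M$, and $\eta,\psi$ on $\mathbb R^{m\times d}$, with $\int\eta=1$. The sum
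$$f(\Lambda):=\sum_{V:\,V\Lambda=\mathbb Z^m}\chi(V_1)\,\eta(V_2)\,\varphi(\hat V\Lambda)$$
is locally finite and defines a continuous function with compact support. By the comparison above, $\mathbb Ef(L)=c\,\mathbb E\varphi(M)\int\chi$.

Let $\delta:=T^{-n/d}$. Then
$$\Lambda_\delta(H)=\{(T(x_B+Hx_N),\ T^{-m/d}x_N):\ x\in\mathbb Z^n\}.$$
The matrices $V$ belonging to this lattice are $V=(P_1/T,\ T^{m/d}(P_2-P_1H))$ with $P$ primitive. For these, $\hat V\Lambda_\delta(H)=M(P)$ does not depend on $H$. Changing variable from $H$ to $V_2$ in each term gives
$$\int\psi(H)f(\Lambda_\delta(H))\,dH=T^{-mn}\sum_P\frac{\chi(P_1/T)\,\psi(P_1^{-1}P_2)}{|\det(P_1/T)|^{d}}\ \varphi(M(P))+o(1).$$
Here we used that $H-P_1^{-1}P_2\to0$ uniformly on the support of each term, and that only $O(T^{mn})$ terms contribute. By (3) it follows that
$$T^{-mn}\sum_Pk(P/T)\,\varphi(M(P))\ \to\ c\,\mathbb E\varphi(M)\int k\tag{6}$$
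for $k(B,N)=\chi(B)\,\psi(B^{-1}N)\,|\det B|^{-d}$. By approximation, (6) holds for all continuous $k$ with compact support in $\{\det B\neq0\}$, and then for the indicator function of $\Omega$.

It remains to exclude a loss of mass at infinity in $\mathcal M$. A primitive matrix has rank $m$ modulo every prime $p$, and the proportion of such matrices modulo $p$ is $\prod_{j=d+1}^n(1-p^{-j})$. Sieving by finitely many primes shows that $T\Omega$ contains at most $(c+o(1))\,T^{mn}\operatorname{vol}\Omega$ primitive matrices. The limit in (6) already has total mass $c\operatorname{vol}\Omega$, so no mass is lost. ■

Let $E:=\{0\}\times\mathbb R^d$. For $\lambda\ge0$ define
$$J_\lambda(w,u):=(\lambda Bw,\ |\det B|^{-1/d}u),\qquad Z_\lambda:=\mu_E(J_\lambda K,M),$$
where in $Z_\lambda$ the matrix $A$ is uniform on $\Omega$ and $M$ is random and independent of it.

**Theorem 4:** *(i) For every fixed $\lambda\ge0$, as $T\to\infty$ and jointly with $A$,*
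$$T^{-m/d}\,F(\lambda T^{-n/d})\ \Rightarrow\ Z_\lambda.$$
*(ii) As $\lambda\to\infty$, we have $\lambda^{m/n}Z_\lambda\Rightarrow\mu(K,L)$, the limit in Theorem 3.*

*(iii) If $D=A$, $n\ge m+2$ and $\lambda>0$, then $\Pr\{Z_\lambda=k/(\lambda\beta_1)\}>0$ for all sufficiently large integers $k$.*

**Proof:** (i) Let $\varepsilon=\lambda T^{-n/d}$. The map $x\mapsto(TAx,\ |\det(TB)|^{-1/d}x_N)$ sends $\mathbb Z^n$ to $M(TA)$ and $\ker A$ to $E$. Since $T^{1+m/d}\varepsilon=\lambda$, it sends $T^{m/d}(X_\varepsilon-x^0)$ to $J_\lambda(K_\varepsilon-o)$. As $J_\lambda o\in E$, Theorem 1 and Lemma 1 give, uniformly on $\Omega$,
$$T^{-m/d}F(\varepsilon)=(1+O(\varepsilon))\,\mu_E(J_\lambda K,M(TA))+O(T^{-m/d}).$$

The function $\mu_E(J_\lambda K,M)$ is continuous on $\Omega\times\mathcal M$, by the argument of Lemma 1. Indeed, nearby elements of $\mathcal M$ differ by a map close to the identity that preserves $E$. Also $J_\lambda(K-o)$ is a neighborhood of the origin in $\mathbb R^n$ if $\lambda>0$, and in $E$ if $\lambda=0$. The claim now follows from Lemma 2.

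(ii) Put $L_\lambda:=\lambda^{m/n}J_\lambda^{-1}M\in\mathcal L$, so that $\lambda^{m/n}Z_\lambda=\mu_E(K,L_\lambda)$. The projection of $L_\lambda$ on the first $m$ coordinates is $\lambda^{-d/n}B^{-1}\mathbb Z^m$. Every point is therefore within $O(\lambda^{-d/n})$ of $L_\lambda+E$. Since $K-o$ contains a ball about the origin,
$$0\le\mu(K,L_\lambda)-\mu_E(K,L_\lambda)=O(\lambda^{-d/n}).$$

Condition on $A$ and on $\Gamma=h\mathbb Z^d$, and write $\Xi=hH'$ with $H'$ uniform on $[0,1]^{d\times m}$. Then $L_\lambda$ is the image, under a fixed map of determinant $\pm1$, of
$$\{(\lambda^{m/n}(z+H'q),\ \lambda^{-d/n}q):\ z\in\mathbb Z^d,\ q\in\mathbb Z^m\}.$$
This is $\Lambda_{1/\lambda}(H')$ with the roles of $m$ and $d$ exchanged. By (3), $L_\lambda\Rightarrow L$ conditionally, and we conclude by averaging over $A$ and $\Gamma$.

(iii) If $D=A$, then $\beta>0$ and $J_\lambda K=\{z:|z|\le\lambda\beta\}\times Q$ for a convex body $Q\subset\mathbb R^d$ depending continuously on $A$. So all translates of $\tau J_\lambda K$ along $E$ meet $M$ if and only if all translates of $\tau Q$ meet
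$$Y(\tau):=\bigcup_{q\in\mathbb Z^m,\ |q|\le\tau\lambda\beta}(\Gamma+\Xi q).$$
Let $\tau_0:=k/(\lambda\beta_1)$ and $Y^+:=Y(\tau_0)$. Let $Y^-$ be the same union restricted to $|q_1|<k$. Then $Y(\tau)\subset Y^-$ for $\tau<\tau_0$. Consequently $Z_\lambda=\tau_0$ whenever
$$\mu(Q,Y^+)<\tau_0<\mu(Q,Y^-).\tag{7}$$
Both unions involve finitely many cosets, so both radii are continuous in $(A,M)$, while $\tau_0$ is constant. Thus (7) is an open condition, and it suffices to satisfy it at one pair $(A,M)$ with $A$ interior to $\Omega$.

Fix such an $A$. Let $s$ be half the width of $\tau_0Q$ along the first coordinate, and take
$$\Gamma:=(2k+1)s\,\mathbb Z\times(\delta\mathbb Z)^{d-1},\qquad \Xi q:=(sq_1,0,\dots,0),\qquad (2k+1)\,s\,\delta^{d-1}=1.$$
This is possible because $d\ge2$. The set $Y^-$ misses an open slab of width $3s$, so $\mu(Q,Y^-)\ge3\tau_0/2$.

On the other hand $Y^+=s\mathbb Z\times(\delta\mathbb Z)^{d-1}$. Any translate of $\frac34\tau_0Q$ has width $3s/2$ along the first coordinate. It is therefore cut by a hyperplane $u_1\in s\mathbb Z$ at distance at least $s/4$ from both parallel supporting hyperplanes. By convexity this section contains a $(d-1)$-dimensional ball of radius $c's$, where $c'>0$ depends only on $Q$. Since $\delta/s\to0$ as $k\to\infty$, the ball meets $Y^+$ for large $k$. This proves (7). ■

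For $m=1$ and $\lambda=0$, with positive data, $Z_0$ is the covering radius of a simplex with respect to a random lattice of dimension $n-1$, and part (i) is Marklof's law. Part (ii) identifies the other end of the family, where the random lattice has dimension $n$.

The atoms between the two ends have a simple meaning. With $D=A$ and demand $t\beta$, the tolerance can absorb about $\varepsilon tT\beta_1$ grid units in the first row, but only whole units are of use. Part (iii) says that, with positive limiting probability, the last unreachable demands disappear just at the scale where one more unit becomes available.
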